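\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The Continuum Limit of the Connection Beckmann Problem]{A Kirszbraun Theorem for Vector Bundles and the Sharp Continuum Limit of the Beckmann Problem on Connection Graphs}
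\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Beckmann problem on a connection graph was proposed as a discrete model for transporting vector fields on a manifold. We identify its continuum limit, a minimum flow problem for the nuclear norm, and determine the order of the worst relative error over all pairs of vector fields. We take $n$ independent samples from a positive Lipschitz density on a smooth closed connected submanifold of dimension $d\ge2$. We assume that there is no nonzero parallel vector field, or else that the divergence constraint is penalized. The $\epsilon$-neighborhood graph carries Euclidean edge lengths and the local PCA connection, refitted quadratically when $d=2$. For small $\epsilon$ and large $n\epsilon^d/\log n$, its error has exact order $\epsilon^2+(\log n/(n\epsilon^d))^{2/(d-1)}$ with high probability. The best $\epsilon$ gives $(\log n/n)^{2/(2d-1)}$. If the manifold is not flat, no choice of edges, weights and orthogonal matrices on the sample achieves a smaller order, even when the manifold is known. The main tool is a Kirszbraun theorem for bounded sections of a vector bundle with a metric connection, which loses only a factor $1+O(r^2)$ at scale $r$.
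\end{abstract}

\keywords{connection graph, optimal transport, Lipschitz extension, local PCA, continuum limit}
\subjclass[2020]{49Q22, 53C05, 05C21, 62R30, 54C20}
\maketitle

\section{Introduction and Related Work}

The Beckmann problem~\cite{Be} expresses the $1$-Wasserstein distance as the least cost of a flow with prescribed divergence. Robertson, Kohli, Mishne and Cloninger~\cite{RKMC} extended it to vector fields $\alpha,\beta$ on a connection graph, that is, a weighted graph with an orthogonal map $\sigma_{xy}$ on each edge:
\begin{equation}\label{eq:source}
\W_1^\sigma(\alpha,\beta)=\inf_J\Big\{\sum_e w(e)\|J(e)\| : BJ=\alpha-\beta\Big\}.
\end{equation}
Here $B$ is the connection incidence matrix. Their first motivation is geometric. When the graph is built from points on a manifold by the local PCA procedure of Singer and Wu~\cite{SW1}, they expect \eqref{eq:source} to model transport in the tangent bundle, and their experiments on surfaces rest on this reading. They do not formulate a continuum problem or prove convergence. We do both, and we show that a suitably tuned version of this construction has the smallest possible order of error on a curved manifold.

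Pointwise and spectral convergence of the connection Laplacian are known~\cite{SW1,SW2}. These results concern averages over edges, whereas the dual of \eqref{eq:source} imposes a constraint on every edge. For the trivial connection on Euclidean space, transport of vector measures was studied by Ryu, Chen, Li and Osher~\cite{RCLO} and by Ciosmak~\cite{Ci1,Ci2}. Our limit problem is the bundle version of the divergence formulation in~\cite{Ci2}. The closest convergence theorem is due to Gladbach, Maas and Portinale~\cite{GMP}. They prove $\Gamma$-convergence of multi-species flow problems on stationary graphs in $\R^d$. Their theorem allows general costs, but it involves no connection and gives no rate.

For scalar densities the question reduces to approximating geodesic distances by shortest paths, which has a substantial literature~\cite{BSLT,AB,ALG,AJP,AC}. We borrow the familiar device of following a geodesic through a thin tube, where the excess length is quadratic in the width; see~\cite{DMPP,AJP}. For vector fields there is no such reduction. One has to extend a Lipschitz vector field from the sample to the whole manifold. In Euclidean space Kirszbraun's theorem~\cite{Ki} does this without loss. Its generalizations in~\cite{LS,GK,Gu} concern maps into a fixed target, possibly equivariant ones. A curved connection poses a different difficulty, since the comparison of two fibers depends on the path between them. Lossless extension then fails even from two points (Corollary~\ref{cor:sharp}).

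\subsection{Summary of Main Results}

We work on a smooth closed connected manifold $M$ of dimension $d\ge2$ and prove three main results.

The first is an extension theorem for bounded sections of any vector bundle over $M$ with a metric connection (Theorem~\ref{thm:extension}). Let $r$ be small, and suppose that every geodesic segment of length $r$ passes within $r^2$ of a set $X$. Then a section over $X$ that is $1$-Lipschitz along short geodesics extends to $M$ with constant $1+O(r^2)$. The same bound holds for extension within a ball of radius $r$, with no assumption on $X$. Trivializing the bundle and applying the classical theorem would give only $1+O(r)$ on such a ball. The improvement comes from a cancellation of the leading holonomy term.

The second is the continuum limit (Theorems~\ref{thm:comparison} and~\ref{thm:random}). If the bundle has no nonzero parallel section, the limit of \eqref{eq:source} is
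\[
\inf\Big\{\int_M\|\J\|_{*} : \nabla^*\J=\alpha-\beta\Big\},
\]
where $\|\cdot\|_*$ is the nuclear norm. A version with a penalized constraint holds for every bundle. For random samples with a positive Lipschitz density, small $\epsilon$ and large $n\epsilon^d/\log n$, the largest relative error over all $\alpha\neq\beta$ has exact order
\[
\epsilon^2+\Big(\frac{\log n}{n\epsilon^d}\Big)^{2/(d-1)}.
\]
This holds for exact parallel transport, for local PCA when $d\ge3$, and for local PCA with a quadratic refit when $d\geq2$. For plain local PCA on a surface, our upper bound has the additional term $(\log n/n)^{1/2}$. Optimal flows and potentials converge along subsequences (Corollary~\ref{cor:flows}).

The third is an obstruction caused by curvature (Theorem~\ref{thm:barrier}). In the same random setting, if the connection is not flat, then \emph{every} connection graph on the sample has error at least of order $(\log n/n)^{2/(2d-1)}$. This matches the preceding bound at its best $\epsilon$. Scalar transport has no such obstruction. There the complete graph with geodesic weights is exact, and weights estimated from the data already achieve $(\log n/n)^{2/d}$ by~\cite{AC}.

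The lower bounds concern the worst pair of vector fields. We do not treat boundaries, noisy samples, or the quadratic regularization of~\cite{RKMC}.

\subsection{Organization of this paper}

The rest of this section fixes notation and states the two transport problems. Section~\ref{sec:extension} proves the extension theorem, Section~\ref{sec:limit} derives the continuum limit, and Section~\ref{sec:lower} proves the lower bounds. The estimates for local PCA are in Appendix~\ref{sec:appendix}.

\subsection{Geometric preliminaries}

Throughout, $M\subset\R^p$ is a smooth closed connected submanifold of dimension $d\ge2$, with geodesic distance $d_{xy}$ and second fundamental form $\II$. We fix a smooth real vector bundle $\E\to M$ of finite positive rank, with an inner product and a compatible connection $\nabla$ of curvature $F$. Positive constants $c,C$ may change from line to line. They depend only on these data and on the parameter $R$, density $f$ and kernel $K$ introduced below. We fix $r_0\in(0,1)$ small enough that the following constructions are defined and smooth up to distance $10r_0$.

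For a curve $\gamma$ from $x$ to $y$, let $P_\gamma:\E_y\to\E_x$ denote parallel transport. We write $P_{xy}$ when $\gamma$ is the short geodesic. The \emph{Lipschitz constant} $\Lip(\phi)$ of a section is the least $L$ such that
\[
\|\phi(x)-P_\gamma\phi(y)\|\le L\operatorname{length}(\gamma)
\]
for all piecewise smooth $\gamma$. As for functions, it suffices to test geodesics shorter than any fixed positive length, and $\Lip(\phi)=\operatorname{ess\,sup}\|\nabla\phi\|_{\rm op}$ for Lipschitz sections.

The map $P_{ox}P_{xy}P_{yo}-I$ is smooth in $(o,x,y)$ and vanishes when $x=o$ or $y=o$. Hence, for nearby points,
\begin{equation}\label{eq:triangle}
\|P_{xy}-P_{xo}P_{oy}\|\le C\,d_{ox}d_{oy}.
\end{equation}

Along a unit-speed geodesic $\gamma$ we use Fermi coordinates $(t,z)\in\R\times\R^{d-1}$. We trivialize $\E$ by transporting an orthonormal basis first along $\gamma$ and then along the normal geodesics. Writing $\nabla=D+A$, and $g_M$ for the metric, we have the standard expansions
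\begin{equation}\label{eq:fermi}
\begin{gathered}
g_M=I+O(|z|^2),\qquad A=O(|z|),\qquad A(z\cdot\partial_z)=0,\\
A(\partial_t)=F_{\gamma(t)}(z,\dot\gamma)+O(|z|^2).
\end{gathered}
\end{equation}

\begin{definition}
A set $X\subseteq M$ is \emph{$(r,\delta)$-dense} if every geodesic segment of length $r$ passes within distance $\delta$ of a point of $X$.
\end{definition}

\begin{lemma}\label{lem:polygon}
Let $\gamma:[0,T]\to M$ be a unit-speed geodesic with $T\le r_0$. Let $0=t_0<\dots<t_N=T$ satisfy $t_{i+1}-t_i\ge r\ge10\delta$. Let $q_i$ be within $\delta$ of $\gamma(t_i)$, with $q_0=\gamma(0)$ and $q_N=\gamma(T)$. Then
\[
\sum_i d_{q_iq_{i+1}}\le(1+C\delta^2/r^2)T,\qquad
\|P_{q_0q_1}\cdots P_{q_{N-1}q_N}-P_{q_0q_N}\|\le C\delta T.
\]
\end{lemma}

\begin{proof}
The Fermi coordinates $(t_i',z_i)$ of $q_i$ satisfy $|t_i'-t_i|,|z_i|\le2\delta$. The gaps $l_i=t'_{i+1}-t'_i$ are therefore at least $r/2$, and they sum to $T$. By \eqref{eq:fermi}, the coordinate segment from $q_i$ to $q_{i+1}$ has length at most $(1+C\delta^2)(l_i^2+16\delta^2)^{1/2}\le(1+C\delta^2/r^2)l_i$. This proves the first bound. With $a_i=\gamma(t_i)$, two applications of \eqref{eq:triangle} give
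\[
\|P_{q_iq_{i+1}}-P_{q_ia_i}P_{a_ia_{i+1}}P_{a_{i+1}q_{i+1}}\|\le C\delta(t_{i+1}-t_i).
\]
The product of the approximating isometries telescopes to $P_{q_0q_N}$, and the errors add.
\end{proof}

\subsection{The Beckmann problem on connection graphs and on vector bundles}

A \emph{connection graph on} a finite set $X\subset M$ is a simple graph $G$ with vertex set $X$, weights $w_{xy}>0$, and linear isometries $\sigma_{xy}=\sigma_{yx}^{-1}:\E_y\to\E_x$ on its edges. After choosing an orthonormal basis in each fiber, this is the notion used in~\cite{RKMC}. Orient the edges, and define $B$ and $\Lip_G$ by
\[
(B^\top\phi)(x,y)=\phi(x)-\sigma_{xy}\phi(y),\qquad \Lip_G(\phi)=\max_e\|(B^\top\phi)(e)\|/w(e).
\]
We regard a demand $\mu=\alpha-\beta$ on $X$ as an atomic $\E$-valued measure. A \emph{continuum flow} is a finite measure $\J$ with values in $\operatorname{Hom}(TM,\E)$. Its cost $\|\J\|_*$ is its total variation in the nuclear norm, and $\nabla^*\J$ is the distribution $\phi\mapsto\langle\J,\nabla\phi\rangle$. For $R\in[1,\infty]$ put
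\begin{align*}
\W^\sigma(\mu)&=\inf_J\Big\{\sum_ew(e)\|J(e)\|+R\|\mu-BJ\|_\TV\Big\},\\
\W^\nabla(\mu)&=\inf_\J\big\{\|\J\|_*+R\|\mu-\nabla^*\J\|_\TV\big\}.
\end{align*}
For $R=\infty$ the divergence constraint is exact, and $\W^\sigma(\alpha-\beta)$ is \eqref{eq:source}. Whenever these costs appear, we assume that
\begin{equation}\label{eq:A}
R<\infty,\qquad\text{or}\qquad R=\infty\text{ and }\E\text{ has no nonzero parallel section.}\tag{A}
\end{equation}
Let $\K$ be the set of sections over $M$ with $\Lip(\phi)\le1$ and $\|\phi\|_\infty\le R$. Let $\K_G$ be the set of sections over $X$ with $\Lip_G(\phi)\le1$ and $\|\phi\|_\infty\le R$.

\begin{proposition}\label{prop:duality}
Under \eqref{eq:A}, the set $\K$ is compact in the uniform norm, and
\[
\W^\nabla(\mu)=\max_{\phi\in\K}\langle\mu,\phi\rangle,\qquad \W^\sigma(\mu)=\sup_{\phi\in\K_G}\langle\mu,\phi\rangle,
\]
for finite $\E$-valued measures $\mu$ on $M$ and on $X$ respectively.
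\end{proposition}

\begin{proof}
If $\K$ were unbounded, there would be sections with $\|\phi_j\|_\infty=1$ and $\Lip(\phi_j)\to0$. By Arzel\`a--Ascoli a subsequence would converge to a nonzero parallel section. So $\K$ is bounded, and hence compact. Its smooth elements are dense in it: mollify in charts, patch with a partition of unity, and rescale by $1-o(1)$.

The nuclear and operator norms are dual, so $\langle\mu,\phi\rangle\le\W^\nabla(\mu)$ for smooth $\phi\in\K$. Conversely, embed the smooth sections by $\phi\mapsto(\nabla\phi,\phi/R)$ into the pairs of continuous sections, normed by the larger of the two supremum norms. The functional $\mu$ has norm $\max_\K\langle\mu,\phi\rangle$ on the image. Extending it by Hahn--Banach and representing the extension by measures gives a flow of this cost. The same argument applies on the graph, where the case $R=\infty$ is \cite[Theorem~3.1]{RKMC}.
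\end{proof}

We measure the quality of a connection graph by
\[
\err(G,\sigma)=\sup_{\mu\ne0}\Big|\log\frac{\W^\sigma(\mu)}{\W^\nabla(\mu)}\Big|,
\]
where $\mu$ ranges over all demands on $X$. A closed convex set is determined by its support function. Writing $\K|_X$ for the set of restrictions to $X$, we therefore have
\begin{equation}\label{eq:balls}
\err(G,\sigma)\le\eta\quad\Longleftrightarrow\quad e^{-\eta}\K|_X\subseteq\K_G\subseteq e^{\eta}\K|_X.
\end{equation}

\begin{remark}
The nuclear norm cannot be replaced by the Frobenius norm. For the trivial connection on $\R^d$, let $\mu$ be the outward normal times surface measure on the boundary of a ball $U$. Then $\langle\mu,\phi\rangle=\int_U\operatorname{div}\phi$. By duality the nuclear cost is $d|U|$, while the Frobenius cost is $\sqrt d\,|U|$.
\end{remark}

\section{Extension of Lipschitz sections}\label{sec:extension}

In this section $1\le R<\infty$ is fixed.

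\begin{theorem}\label{thm:extension}
There is a constant $C$ such that the following holds for $0<r\le1/C$. Let $\phi$ be a section over a set $X\subseteq M$ with $\|\phi\|_\infty\le R$ and
\[
\|\phi(x)-P_{xy}\phi(y)\|\le d_{xy}\qquad\text{for all }x,y\in X\text{ with }d_{xy}\le14r.
\]
\begin{enumerate}[label=(\roman*)]
\item If $X$ lies in a ball $U$ of radius $r$, then $\phi$ extends to $U$ with Lipschitz constant at most $1+Cr^2$.
\item If $X$ is $(r,r^2)$-dense, then $\phi$ extends to $M$ with Lipschitz constant at most $1+Cr^2$.
\end{enumerate}
In both cases the extension is bounded by $R$.
\end{theorem}

We add one point at a time, so no loss is affordable at an individual step. We therefore first replace $d_{xy}$ by a slightly smaller distance for which extension to one point is exact.

\subsection{Extension to one point}

For $\ell>0$ define $\Phi:M\to\mathbb C^p$ and $\rho$ by
\[
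\Phi(x)=\frac{\ell}{\sqrt p}\big(e^{\mathrm i\sqrt p\,x_1/\ell},\dots,e^{\mathrm i\sqrt p\,x_p/\ell}\big),\qquad \rho(x,y)=|\Phi(x)-\Phi(y)|.
\]
The map $\Phi$ is an isometric immersion into the sphere of radius $\ell$. The image of a geodesic has acceleration normal to the immersion, so
\begin{equation}\label{eq:rho}
(1-C_\ell d_{xy}^2)\,d_{xy}\le\rho(x,y)\le d_{xy}\qquad(d_{xy}\le r_0).
\end{equation}

\begin{lemma}\label{lem:onepoint}
There are $\ell,r_1>0$ with the following property. Let $S$ be a set of points within $r_1$ of $o\in M$. Let $\phi$ be a section over $S$ with $\|\phi\|_\infty\le R$ and $\|\phi(x)-P_{xy}\phi(y)\|\le\rho(x,y)$ for all $x,y\in S$. Then there is $\xi\in\E_o$ with $\|\xi\|\le\|\phi\|_\infty$ and
\[
\|\xi-P_{ox}\phi(x)\|\le\rho(o,x)\qquad\text{for all }x\in S.
\]
\end{lemma}

\begin{proof}
By compactness of balls in $\E_o$, we may assume that $S=\{x_i\}$ is finite and nonempty. Write $x_i=\exp_ov_i$ and $y_i=P_{ox_i}\phi(x_i)$. As in the classical proof of Kirszbraun's theorem, let $\xi$ minimize $\max_i\{\|\xi-y_i\|^2-\rho(o,x_i)^2\}$. The optimality condition gives $\xi=\sum_i\lambda_iy_i$, where $\lambda$ is a probability vector supported on the maximizing indices. Thus $\|\xi\|\le\|\phi\|_\infty$, and it suffices to prove
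\begin{equation}\label{eq:goal}
V:=\sum_i\lambda_i\|y_i-\xi\|^2\le\sum_i\lambda_i\rho(o,x_i)^2.
\end{equation}
Put
\[
\bar v=\sum_i\lambda_iv_i,\qquad m=\sum_i\lambda_i|v_i|^2,\qquad \Delta=\sum_i\lambda_i\Phi(x_i)-\Phi(o).
\]

\emph{Step 1: the variance identity.} For $x=\exp_ou$ and $y=\exp_ov$, let $N(u,v)=P_{ox}P_{xy}P_{yo}-I$, and put $N_{ij}=N(v_i,v_j)$. The hypothesis says that $\|y_i-(I+N_{ij})y_j\|\le\rho(x_i,x_j)$. Since $I+N_{ij}$ is orthogonal, squaring gives
\[
\|y_i-y_j\|^2\le\rho(x_i,x_j)^2+2\langle y_i,N_{ij}y_j\rangle.
\]
Multiply by $\lambda_i\lambda_j/2$ and sum. The variance identity, applied to the $y_i$ and to the $\Phi(x_i)$, yields
\begin{equation}\label{eq:variance}
V\le\sum_i\lambda_i\rho(o,x_i)^2-|\Delta|^2+H,\qquad H=\sum_{i,j}\lambda_i\lambda_j\langle y_i,N_{ij}y_j\rangle.
\end{equation}
We will show that $H\le|\Delta|^2$. By \eqref{eq:triangle}, for small $r_1$ we have
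\[
\|y_i-y_j\|\le|v_i|+|v_j|+CR|v_i||v_j|\le2(|v_i|+|v_j|).
\]
This gives the preliminary bound $V\le8m$.

\emph{Step 2: cancellation of holonomy.} Since $N(u,0)=N(0,v)=0$, we can write $N(u,v)=\sum_{a,b}u^av^bN^{ab}(u,v)$ in orthonormal coordinates, with smooth coefficients. We have
\[
N^{ab}(u,v)=N^{ab}(u,0)+N^{ab}(0,v)-N^{ab}(0,0)+O(|u||v|).
\]
Therefore
\begin{equation}\label{eq:expansion}
N(u,v)=\sum_{a,b}u^av^b\big(\Omega^{ab}+E_1^{ab}(u)+E_2^{ab}(v)\big)+O(|u|^2|v|^2),
\end{equation}
where $\Omega^{ab}=N^{ab}(0,0)$, $E_1^{ab}(u)=O(|u|)$ and $E_2^{ab}(v)=O(|v|)$. The identity $N(u,u)=0$ forces $\sum_{a,b}u^au^b\Omega^{ab}=0$ for every $u$.

Let $Y^a=\sum_i\lambda_iv_i^ay_i$. By Cauchy--Schwarz, $\|Y^a-\bar v^a\xi\|\le\sqrt{mV}\le3m$. The $\Omega$ terms of \eqref{eq:expansion} contribute to $H$ the amount
\[
\sum_{a,b}\langle Y^a,\Omega^{ab}Y^b\rangle=\Big\langle\xi,\sum_{a,b}\bar v^a\bar v^b\Omega^{ab}\xi\Big\rangle+O(|\bar v|m+m^2),
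\]
and the first term on the right vanishes. The $E_1$ terms contribute
\[
\sum_{a,b}\Big\langle\sum_i\lambda_iv_i^aE_1^{ab}(v_i)^\top y_i,\;Y^b\Big\rangle=O\big(m(|\bar v|+m)\big).
\]
The $E_2$ terms obey the same bound, and the remainder contributes $O(m^2)$. Hence
\begin{equation}\label{eq:H}
H\le C(|\bar v|m+m^2)\le\tfrac12|\bar v|^2+C_1m^2,
\end{equation}
with $C_1$ independent of $\ell$.

\emph{Step 3: the sphere absorbs the remainder.} Choose $\ell$ so that $1/(16\ell^2)=C_1+1$, and then decrease $r_1$ as needed. The component of $\Phi(x_i)-\Phi(o)$ in $D\Phi(T_oM)$ is $D\Phi(v_i)+O_\ell(|v_i|^3)$. So the corresponding component $\Delta'$ of $\Delta$ satisfies $|\bar v|\le|\Delta'|+m$, and thus $|\Delta'|^2\ge\frac12|\bar v|^2-m^2$. The unit vector $-\Phi(o)/\ell$ is orthogonal to $D\Phi(T_oM)$. Because $|\Phi|=\ell$,
\[
\langle\Delta,-\Phi(o)/\ell\rangle=\frac1{2\ell}\sum_i\lambda_i\rho(o,x_i)^2\ge\frac m{4\ell}.
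\]
It follows that $|\Delta|^2\ge\frac12|\bar v|^2+C_1m^2$. Together with \eqref{eq:variance} and \eqref{eq:H}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Extension to the manifold}

Lemma~\ref{lem:onepoint} needs inequalities between points at distance up to $2s$ in order to produce inequalities at distance up to $s$. The density of $X$ restores the missing range, because the original data have a smaller Lipschitz constant than the extension.

\begin{proof}[Proof of Theorem~\ref{thm:extension}]
Fix $\ell,r_1$ from Lemma~\ref{lem:onepoint}. Put $L=1+\Lambda r^2$, where $\Lambda$ is a large constant, and take $r$ small enough that $L\le2$ and $14r\le\min(r_0,r_1)$. Call an extension $\psi$ of $\phi$ to a set $Y\supseteq X$ \emph{admissible} if $\|\psi\|_\infty\le R$ and
\begin{equation}\label{eq:admissible}
\|\psi(x)-P_{xy}\psi(y)\|\le L\rho(x,y)
\end{equation}
for all $x,y\in Y$ with $d_{xy}\le7r$. By \eqref{eq:rho}, $\phi$ is admissible for large $\Lambda$. Zorn's lemma gives a maximal admissible extension, where in case (i) we require $Y\subseteq U$.

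In case (i), \eqref{eq:admissible} holds for all pairs in $Y$. Lemma~\ref{lem:onepoint} applied to $\psi/L$ would add any missing point of $U$, so $Y=U$.

In case (ii), we claim that \eqref{eq:admissible} also holds when $T=d_{xy}\in(7r,14r]$. Let $\gamma$ be the unit-speed geodesic from $x$ to $y$. Choose $q\in X$ within $r^2$ of $\gamma([r,2r])$, and $q'\in X$ within $r^2$ of $\gamma([T-2r,T-r])$. Then $d_{xq}+d_{q'y}\le5r$ and $d_{qq'}\le14r$. Use admissibility on the two outer pairs and the hypothesis on $\phi$ for the middle pair. Lemma~\ref{lem:polygon} with $\delta=r^2$ gives
\[
\|\psi(x)-P_{xy}\psi(y)\|\le Ld_{xq}+d_{qq'}+Ld_{q'y}+Cr^3\le T+5\Lambda r^3+Cr^3.
\]
On the other hand, \eqref{eq:rho} gives $L\rho(x,y)\ge T+7\Lambda r^3-Cr^3$. These constants $C$ do not depend on $\Lambda$, so the claim holds for large $\Lambda$.

If some $o\in M$ were not in $Y$, the claim would allow us to apply Lemma~\ref{lem:onepoint} to $\psi/L$ on the points of $Y$ within $7r$ of $o$. This would give a larger admissible extension. Hence $Y=M$. In both cases $\rho(x,y)\le d_{xy}$ shows that $\Lip(\psi)\le L$.
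\end{proof}

\section{The continuum limit of the Beckmann problem}\label{sec:limit}

\subsection{Comparison for a fixed point cloud}

\begin{theorem}\label{thm:comparison}
Assume \eqref{eq:A}. Let $(G,\sigma)$ be a connection graph on a finite $(\epsilon/10,\delta)$-dense set $X$. Suppose that every pair with $0<d_{xy}<\epsilon$ is an edge, and that every edge satisfies $d_{xy}\le r_0$ and
\[
|w_{xy}-d_{xy}|+\|\sigma_{xy}-P_{xy}\|\le\theta\,d_{xy}.
\]
If $\eta:=\epsilon^2+\delta^2/\epsilon^2+\theta\le1/C$, then $\err(G,\sigma)\le C\eta$. In particular, every demand on $X$ has finite cost.
\end{theorem}

\begin{proof}
Suppose first that $R<\infty$. If $\phi\in\K$, then $\|\phi(x)-\sigma_{xy}\phi(y)\|\le(1+R\theta)d_{xy}$ on each edge. Hence $\K|_X\subseteq(1+C\theta)\K_G$.

Conversely, let $\phi\in\K_G$. On each edge, $\|\phi(x)-P_{xy}\phi(y)\|\le(1+C\theta)d_{xy}$. Consider $x,y\in X$ with $T=d_{xy}\in[\epsilon,r_0]$, joined by the unit-speed geodesic $\gamma$. Put $N=\lceil3T/\epsilon\rceil$, so that $\epsilon/4\le T/N\le\epsilon/3$. For $0<i<N$, choose $q_i\in X$ within $\delta$ of $\gamma(t_i)$ for some $t_i\in[iT/N,iT/N+\epsilon/10]$. Let $q_0=x$ and $q_N=y$. Since $\eta$ is small, $\delta\le\epsilon/100$. Consecutive points are therefore adjacent, and Lemma~\ref{lem:polygon} applies with $r=\epsilon/10$. As $2\delta\le\eta$, we obtain
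\[
\|\phi(x)-P_{xy}\phi(y)\|\le(1+C\theta)(1+C\delta^2/\epsilon^2)T+CR\delta T\le(1+C\eta)T.
\]
The set $X$ is $(\sqrt\eta,\eta)$-dense. Apply Theorem~\ref{thm:extension}(ii) with $r=\sqrt\eta$ to $\phi/(1+C\eta)$. This gives $\K_G\subseteq(1+C\eta)\K|_X$, and \eqref{eq:balls} finishes this case.

Now let $R=\infty$. By Proposition~\ref{prop:duality}, every element of $\K$ is bounded by some $R_0\ge1$. So $\K$ does not change if $R$ is replaced by $2R_0$. Neither does $\K_G$. Otherwise, rescaling would give a section over $X$ with $\Lip_G(\phi)\le1$ and $\|\phi\|_\infty=2R_0$. By the first case it would lie in $(1+C\eta)\K|_X$, which is impossible when $C\eta<1$. The first case therefore applies.
\end{proof}

To compare flows, spread $J(e)$ along its edge $e=(x,y)$. Let $\gamma_e$ be the unit-speed geodesic from $y$ to $x$, and let $J_e(t)$ be the parallel field along it with value $J(e)$ at $x$. Define a continuum flow $\widehat J$ by
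\[
\langle\widehat J,\Psi\rangle=\sum_e\int\langle\Psi(\dot\gamma_e(t)),J_e(t)\rangle\,dt.
\]

\begin{corollary}\label{cor:flows}
Let $(G_n,\sigma_n)$ satisfy the hypotheses of Theorem~\ref{thm:comparison} with $\eta_n\to0$. Let the demands $\mu_n$ on their vertex sets converge weakly-$*$ to a measure $\mu$. Then $\W^{\sigma_n}(\mu_n)\to\W^\nabla(\mu)$. If $J_n$ are optimal flows, a subsequence of $\widehat J_n$ converges weakly-$*$ to an optimal continuum flow. Optimal potentials have extensions that converge uniformly, along a subsequence, to an optimal continuum potential.
\end{corollary}

\begin{proof}
Since $\K$ is compact, $\langle\mu_n-\mu,\phi\rangle\to0$ uniformly on $\K$. With Theorem~\ref{thm:comparison} this gives convergence of the costs. Optimal potentials extend to elements of $e^{C\eta_n}\K$, and compactness gives the last claim.

For the flows, $\|\widehat J_n\|_*\le(1+o(1))\sum_ew(e)\|J_n(e)\|$, which is bounded. Moreover
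\[
\langle\widehat J_n,\nabla\phi\rangle=\sum_{e=(x,y)}\langle\phi(x)-P_{xy}\phi(y),J_n(e)\rangle,
\]
so $\|\nabla^*\widehat J_n-BJ_n\|_\TV\le C\eta_n\W^{\sigma_n}(\mu_n)\to0$. Pass to weak-$*$ limits of $\widehat J_n$ and of $\mu_n-BJ_n$. By lower semicontinuity of total variation, the limit flow has cost at most $\W^\nabla(\mu)$.
\end{proof}

\subsection{Random samples and local PCA}\label{subsec:random}

Let $X=\{x_1,\dots,x_n\}$ be independent samples from a positive Lipschitz density $f$ on $M$. ``With high probability'' means with probability tending to one as $n\to\infty$. For $\epsilon=\epsilon_n$, let $G_\epsilon$ join the pairs with $0<|x-y|<\epsilon$, with weights $w_{xy}=|x-y|$. Put
\[
k=n\epsilon^d/\log n.
\]

We recall local PCA~\cite{SW1}, as used in \cite[Section~4.2]{RKMC}, with the kernel scaled to the neighborhood radius. Let $K$ be Lipschitz, positive on $[0,1)$ and zero on $[1,\infty)$. The Epanechnikov kernel and its square both qualify. For $x\in M$ put
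\[
\xi_j=\frac{x_j-x}\epsilon,\qquad K_j=\frac{K(|\xi_j|)}{n\epsilon^d},\qquad\Sigma(x)=\sum_jK_j\xi_j\xi_j^\top.
\]
Let $\widehat T_x$ be spanned by the top $d$ eigenvectors of $\Sigma(x)$, and write $T_x=T_xM$. For nearby $d$-planes $S,T$, let $Q_{ST}:T\to S$ be the isometric factor in the polar decomposition of the orthogonal projection. The Procrustes connection of~\cite{SW1} is $Q_{\widehat T_x\widehat T_y}$. We identify each $\widehat T_x$ with $T_x$ through $Q$, which amounts to a change of basis at each vertex. The \emph{local PCA connection} then reads
\begin{equation}\label{eq:pca}
\sigma_{xy}=Q_{T_x\widehat T_x}Q_{\widehat T_x\widehat T_y}Q_{\widehat T_yT_y}.
\end{equation}

We also use a standard local polynomial correction; compare~\cite{AL}. Let $O\in\R^{p\times d}$ be an orthonormal frame of $\widehat T_x$. Let $q:\R^d\to\R^p$ be the polynomial map of degree at most two that minimizes
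\[
\sum_jK_j\big|(I-OO^\top)\xi_j-q(O^\top\xi_j)\big|^2.
\]
The \emph{refitted connection} is \eqref{eq:pca} with $\widehat T_x$ replaced by the range of $O+Dq(0)$.

\begin{theorem}\label{thm:random}
Assume \eqref{eq:A}. There is $C_0$ such that, if $\epsilon\le1/C_0$ and $k\ge C_0$, then with high probability
\begin{equation}\label{eq:rate}
c\big(\epsilon^2+k^{-2/(d-1)}\big)\le\err(G_\epsilon,\sigma)\le C\big(\epsilon^2+k^{-2/(d-1)}\big)
\end{equation}
in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\E$ is arbitrary and $\sigma_{xy}=P_{xy}$;
\item $\E=TM$, $d\ge3$, and $\sigma$ is the local PCA connection;
\item $\E=TM$, $d\ge2$, and $\sigma$ is the refitted connection.
\end{enumerate}
For the local PCA connection with $d=2$, \eqref{eq:rate} holds with $C(\log n/n)^{1/2}$ added on the right. The lower bound holds for every connection on $G_\epsilon$.
\end{theorem}

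We need the error in $\sigma_{xy}$ to be small relative to the edge length, even on the shortest edges. The following estimate is proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:pca}
If $\epsilon\le1/C_0$ and $k\ge C_0$, then with high probability every edge of $G_\epsilon$ satisfies $\|\sigma_{xy}-P_{xy}\|\le C\vartheta d_{xy}$. Here $\vartheta=\epsilon^2+\epsilon k^{-1/2}$ for the local PCA connection, and $\vartheta=\epsilon^2$ for the refitted connection.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:random}]
Put $\delta=C_2\epsilon k^{-1/(d-1)}$ with $C_2$ large. Then $n\epsilon\delta^{d-1}=C_2^{d-1}\log n$, and $1/n\le\delta\le\epsilon$ when $C_0$ is large. A net in the unit tangent bundle gives at most $C\delta^{-(2d-1)}$ geodesic segments of length $\epsilon/10$ such that every other such segment is pointwise within $\delta/2$ of one of them. The $\delta/2$-neighborhood of each has probability at least $c\epsilon\delta^{d-1}$. By a union bound, all these neighborhoods contain sample points with high probability. Then $X$ is $(\epsilon/10,\delta)$-dense.

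Edges satisfy $d_{xy}<2\epsilon$ and $0\le d_{xy}-|x-y|\le Cd_{xy}^3$. Apply Theorem~\ref{thm:comparison} with $\theta=C\epsilon^2$ in case (i), and with $\theta=C\vartheta$ otherwise. For $d\ge3$ we have $\epsilon k^{-1/2}\le\epsilon^2+k^{-1}\le\epsilon^2+k^{-2/(d-1)}$. For $d=2$ we have $\epsilon k^{-1/2}=(\log n/n)^{1/2}$.
\end{proof}

\begin{example}
Let $M$ be a smooth closed connected surface in $\R^3$, such as the torus of revolution in~\cite{RKMC}. It has a point of positive curvature, and hence no nonzero parallel vector field. So we may take $R=\infty$. Let $\epsilon\to0$ and $k\to\infty$. With high probability, problem \eqref{eq:source} with the local PCA connection is feasible for all demands. If $\alpha,\beta$ are continuous vector fields, then Corollary~\ref{cor:flows} and the law of large numbers give
\[
n^{-1}\W_1^\sigma(\alpha|_X,\beta|_X)\longrightarrow\W^\nabla\big((\alpha-\beta)f\operatorname{vol}\big)\quad\text{in probability}.
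\]
With the refit and $\epsilon=(\log n/n)^{1/3}$, the error $\err(G_\epsilon,\sigma)$ has order $(\log n/n)^{2/3}$.
\end{example}

\section{Lower bounds for arbitrary connection graphs}\label{sec:lower}

\begin{theorem}\label{thm:barrier}
Assume \eqref{eq:A}, and suppose that the curvature $F$ is not identically zero. Let $X$ be the random sample of Section~\ref{subsec:random}. With high probability, every connection graph $(G,\sigma)$ on $X$ satisfies
\[
\err(G,\sigma)\ge c\,(\log n/n)^{2/(2d-1)}.
\]
The edges, weights and isometries may depend arbitrarily on $X$, $M$ and $\nabla$.
\end{theorem}

The mechanism is as follows. Between two points at distance $2s$, a continuum flow can save a fraction of order $s^2$ of its cost by bending sideways through a distance of order $s^2$. The better side depends on the demand. If no other sample point is that close to the geodesic, the graph has only one edge with which to imitate both detours.

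\subsection{Test sections}

Let $d_{xy}=2s$ be small. Use Fermi coordinates and the trivialization \eqref{eq:fermi} along the geodesic $\gamma$ through $x=(-s,0)$ and $y=(s,0)$. For $s^2\le\delta\le s$ let
\[
\mathcal T_\delta=\{|t|<3s,\ |z|<\delta\},\qquad\mathcal Q=\{|t|<3s,\ |z|<4s\}.
\]
Define
\begin{align*}
g_x(t)&=(2s-|t-s|)_+,& g_y(t)&=-(2s-|t+s|)_+,\\
h(z)&=\big(1-|z|^2/(16s^2)\big)_+,& \chi(z)&=\min\{1,(2-2|z|/\delta)_+\},
\end{align*}
and put
\[
u=\tfrac12(g_x+g_y)h,\qquad u_x=u-\frac{\delta^2}{200s^2}\,g_x\chi,\qquad u_y=u-\frac{\delta^2}{200s^2}\,g_y\chi.
\]
These three functions vanish outside $\mathcal Q$, and $u(x)=-s$, $u(y)=s$. Outside $\mathcal T_\delta$ they coincide. Moreover $u_x(x)=u(x)$ and $u_y(y)=u(y)$.

Let $\chi_0$ be a smooth cutoff of fixed size, supported in the chart and equal to one on $\mathcal Q$. For a vector $b$, a unit vector $\zeta$ and $v\in\{u,u_x,u_y\}$, define the section
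\[
\phi[v,b,\zeta]=\chi_0b+v\zeta.
\]

\begin{lemma}\label{lem:test}
There is $a\in(0,1/8)$ such that the following holds for small $s$ and $\|b\|\le2a$. All the sections above are bounded by $1/2$, and:
\begin{enumerate}[label=(\roman*)]
\item $\Lip\phi[u,b,\zeta]\le1+C(\|b\|+s)^2s^2$.
\item For $v\in\{u_x,u_y\}$, we have $\Lip\phi[v,b,\zeta]\le1$ and $\Lip\phi[v,0,\zeta]\le1-c\delta^2/s^2$.
\item Let $\nu\perp\dot\gamma(0)$ and $\xi$ be unit vectors, and put $\omega=\langle F_{\gamma(0)}(\nu,\dot\gamma)\xi,\zeta\rangle$. For either sign, any section over the ball of radius $2s$ about $\gamma(0)$ that agrees with $\phi[u,\pm a\xi-s\zeta,\zeta]$ at $x$ and $y$ has Lipschitz constant at least $1+a^2\omega^2s^2/6-Cs^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The uniform bound is clear. Let $v\in\{u_x,u_y\}$. Since $D\chi$ vanishes for $|z|<\delta/2$, almost everywhere on $\mathcal Q$ we have
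\[
|D_zv|\le\Big(\frac18+\frac8{200}\Big)\frac{|z|}s,\qquad\text{so}\qquad|D_zv|^2\le\frac{|z|^2}{32s^2}.
\]
For $|t|<s$ we have $\partial_tv=h-\delta^2\chi/(200s^2)\in[0,1]$. Therefore
\[
|Dv|^2\le1-\frac{|z|^2}{32s^2}-\frac{\delta^2\chi}{200s^2}.
\]
For $s<|t|<3s$ we have $|\partial_tv|\le0.505$, so $|Dv|^2\le4/5$. The same calculation without the correction term applies to $u$. Thus, almost everywhere on $\mathcal Q$,
\[
|Du|\le1-c|z|^2/s^2,\qquad|Du_x|,|Du_y|\le1-c(|z|^2+\delta^2)/s^2.
\]
By \eqref{eq:fermi}, each of the three functions satisfies
\[
\|\nabla\phi[v,b,\zeta]\|_{\rm op}\le|Dv|+C|z|(\|b\|+s)\qquad\text{on }\mathcal Q.
\]
Outside $\mathcal Q$ the left side is at most $C\|b\|$, which is at most one for small $a$. Maximizing over $|z|$ gives (i). For (ii), note that $(|z|^2+\delta^2)/s^2\ge2|z|$ because $\delta\ge s^2$. Half of the negative term thus absorbs $C|z|(\|b\|+s)$ when $a$ and $s$ are small.

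For (iii), consider the curve $\Gamma(t)=(t,\lambda(s^2-t^2)\nu)$ for $|t|\le s$, with $\lambda=\pm a\omega/2$. By \eqref{eq:fermi},
\[
\operatorname{length}(\Gamma)=2s+\tfrac43\lambda^2s^3+O(s^5),\qquad A(\dot\Gamma)=\lambda(s^2-t^2)F_{\gamma(0)}(\nu,\dot\gamma)+O(s^3).
\]
In the second formula, the transverse velocity is radial and so contributes nothing. Integrating gives $P_\Gamma=I+\frac43\lambda s^3F_{\gamma(0)}(\nu,\dot\gamma)+O(s^4)$. The prescribed values are $\phi(y)=\pm a\xi$ and $\phi(x)=\pm a\xi-2s\zeta$. Hence
\[
\langle P_\Gamma\phi(y)-\phi(x),\zeta\rangle=2s+\tfrac23a^2\omega^2s^3+O(s^4).
\]
Dividing by $\operatorname{length}(\Gamma)=2s+\frac13a^2\omega^2s^3+O(s^5)$ proves (iii).
\end{proof}

\begin{corollary}\label{cor:sharp}
If $F\not\equiv0$, then for every small $r$ a loss of at least $1+cr^2$ occurs in both parts of Theorem~\ref{thm:extension}. In part (i) it occurs for a set of two points.
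\end{corollary}

\begin{proof}
Choose $\gamma,\nu,\xi,\zeta$ with $\omega\ne0$, and put $s=r/2$ and $\delta=s^2$. Restrict $\phi[u,a\xi-s\zeta,\zeta]$ to $\{x,y\}$ for part (i). For part (ii), restrict it to the $(r,r^2)$-dense set $\{x,y\}\cup(M\setminus\mathcal T_\delta)$. The Lipschitz hypothesis holds with equality for the pair $x,y$, and by Lemma~\ref{lem:test}(ii) for every other pair. Now apply Lemma~\ref{lem:test}(iii).
\end{proof}

\subsection{Isolated pairs}

We call $x,y\in X$ a \emph{$\delta$-isolated pair} if $X\cap\mathcal T_\delta=\{x,y\}$.

\begin{proposition}\label{prop:isolated}
Assume \eqref{eq:A}. Let $(G,\sigma)$ be any connection graph on a finite set $X$, and put $\eta=\err(G,\sigma)$. Let $x,y\in X$ be at a sufficiently small distance $2s$, and let $s^2\le\delta\le s$.
\begin{enumerate}[label=(\roman*)]
\item If $xy$ is an edge, then $2s\le e^\eta(1+Cs^4)w_{xy}$.
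\item If the pair is $\delta$-isolated and is not an edge, then $\eta\ge c\delta^2/s^2$.
\item If the pair is $\delta$-isolated and $\|F_{\gamma(0)}(\cdot,\dot\gamma)\|\ge\omega_0>0$, then $\eta\ge cs^2$. Here $c$ and the required smallness of $s$ also depend on $\omega_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $\eta<\infty$. Since $R\ge1$, \eqref{eq:balls} has two consequences for sections bounded by $1/2$ and numbers $L\ge1/2$. A section over $M$ with $\Lip\le L$ has $\Lip_G\le e^\eta L$. A section over $X$ with $\Lip_G\le L$ has an extension with $\Lip\le e^\eta L$.

(i) The section $\phi[u,-s\zeta,\zeta]$ vanishes at $y$ and has norm $2s$ at $x$. By Lemma~\ref{lem:test}(i), its Lipschitz constant is at most $1+Cs^4$.

(ii) By isolation, $u=u_x$ on $X\setminus\{y\}$ and $u=u_y$ on $X\setminus\{x\}$. Each edge lies in one of these two sets. Lemma~\ref{lem:test}(ii) therefore gives $\Lip_G\phi[u,0,\zeta]\le e^\eta L$ with $L=1-c\delta^2/s^2\ge1/2$. So the restriction to $X$ has an extension with constant $e^{2\eta}L$. Its values at $x$ and $y$ force $e^{2\eta}L\ge1$.

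(iii) Choose unit vectors $\nu,\xi,\zeta$ with $\omega\ge\omega_0$, and put $\phi_\pm=\phi[u,\pm a\xi-s\zeta,\zeta]$. We claim that for one of the two signs
\begin{equation}\label{eq:onesign}
\Lip_G(\phi_\pm)\le e^\eta(1+Cs^{5/2}).
\end{equation}
As in (ii), every edge other than $xy$ satisfies this bound for both signs. Suppose that $xy$ is an edge. Let $\kappa=a(\xi-\sigma_{xy}\xi)$, so that $\|\kappa\|\le1$ and
\[
\phi_\pm(x)-\sigma_{xy}\phi_\pm(y)=\pm\kappa-2s\zeta.
\]
Choose the sign for which this vector has norm at most $Z=(4s^2+\|\kappa\|^2)^{1/2}$.

If $\|\kappa\|\le s^{9/4}$, then $Z\le2s(1+s^{5/2})$, and \eqref{eq:onesign} follows from (i). Otherwise put $\zeta'=-\kappa/\|\kappa\|$, and test the edge with $\phi[u,a\xi-s\zeta',\zeta']$. Lemma~\ref{lem:test}(i) gives
\[
2s+\|\kappa\|\le e^\eta(1+Cs^2)w_{xy}.
\]
Since $s^{9/4}<\|\kappa\|\le1$, we also have
\[
\frac{Z^2}{(2s+\|\kappa\|)^2}=1-\frac{4s\|\kappa\|}{(2s+\|\kappa\|)^2}\le1-\frac{s^{5/4}}4.
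\]
Thus $Z\le e^\eta w_{xy}$ for small $s$, and \eqref{eq:onesign} holds again.

By \eqref{eq:onesign}, $\phi_\pm|_X$ has an extension with constant $e^{2\eta}(1+Cs^{5/2})$. Lemma~\ref{lem:test}(iii) says that this constant is at least $1+cs^2$. Hence $\eta\ge cs^2$.
\end{proof}

\subsection{Isolated pairs in a random sample}

\begin{lemma}\label{lem:pairs}
Let $\mathcal O$ be a nonempty open subset of the unit tangent bundle. There is $c_1>0$, depending also on $\mathcal O$, with the following property. Suppose that $r=r_n$ and $\delta=\delta_n$ satisfy
\[
r\le n^{-1/(3d)},\qquad r^2\le\delta\le c_1r,\qquad1\le nr\delta^{d-1}\le c_1\log n.
\]
Then with high probability the sample contains a $\delta$-isolated pair with $r/2\le s\le r$ and $\dot\gamma(0)\in\mathcal O$.
\end{lemma}

\begin{proof}
Choose at least $cr^{-d}\ge cn^{1/3}$ points at mutual distance at least $20r$, each carrying a unit vector from a fixed compact subset of $\mathcal O$. At each point take normal coordinates $(t,z)$ with the $t$-axis along that vector, and put
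\[
Z_0=\{|t|\le4r,\ |z|\le10\delta\},\qquad Z_\pm=\{0.6r\le\pm t\le0.9r,\ |z|\le\delta\}.
\]
For small $c_1$ the sets $Z_0$ are disjoint. Suppose that one of them contains exactly two sample points, $x\in Z_-$ and $y\in Z_+$. The Christoffel symbols there are $O(r)$, so $\gamma([-3s,3s])$ is within $O(r^3)$ of the coordinate line through $x$ and $y$. For small $c_1$ and large $n$, it follows that $r/2\le s\le r$, $\dot\gamma(0)\in\mathcal O$ and $\mathcal T_\delta\subseteq Z_0$. So the pair is as required.

For a Poisson process of intensity $nf$, these events are independent. Each has probability at least
\[
c(nr\delta^{d-1})^2\exp(-Cnr\delta^{d-1})\ge cn^{-1/6}
\]
when $c_1$ is small. So all of them fail with probability at most $\exp(-cn^{1/6})$. Conditioning on exactly $n$ points multiplies this bound by at most $C\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
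For some $\omega_0>0$, the set $\mathcal O$ of unit vectors $v$ with $\|F(\cdot,v)\|>\omega_0$ is open and nonempty. Apply Lemma~\ref{lem:pairs} with $r=(c_1\log n/n)^{1/(2d-1)}$ and $\delta=r^2$. The resulting pair depends only on $X$. Proposition~\ref{prop:isolated}(iii) then gives $\err(G,\sigma)\ge cr^2$ for all connection graphs on $X$ at once.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:random}]
Since $M$ is compact, $|\II(v,v)|\ge c$ on some open set of unit tangent vectors. For any fixed $a'>0$ and sufficiently large $C_0$, with high probability every ball of radius $a'\epsilon$ contains a sample point. Hence some edge has $d_{xy}\in[\epsilon/2,\epsilon)$ and direction $v$ in that open set. Its weight is
\[
|x-y|=d_{xy}-\tfrac1{24}|\II(v,v)|^2d_{xy}^3+O(d_{xy}^4).
\]
Proposition~\ref{prop:isolated}(i) gives $\err(G_\epsilon,\sigma)\ge c\epsilon^2$.

Next put $r=2\epsilon$ and $\delta=c_2\epsilon k^{-1/(d-1)}$ with $c_2$ small. If $\delta<r^2$, then $k^{-2/(d-1)}\le C\epsilon^2$, and we are done. Otherwise $nr^{2d-1}\le nr\delta^{d-1}=2c_2^{d-1}\log n$, so Lemma~\ref{lem:pairs} applies for large $n$. It gives a $\delta$-isolated pair at distance at least $2\epsilon$, which is not an edge. Proposition~\ref{prop:isolated}(ii) yields $\err(G_\epsilon,\sigma)\ge ck^{-2/(d-1)}$.
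\end{proof}

\appendix

\section{Proofs from Section 3}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:pca}]
Write $\Pi_S$ for the orthogonal projection onto a $d$-plane $S$, and put $\dist(S,T)=\|\Pi_S-\Pi_T\|=\|\Pi_S^\perp\Pi_T\|$. We show that the estimated planes are $C$-Lipschitz in $x\in M$, and that they lie within $C\vartheta$ of $T_x$ for $x\in X$. The last step deduces the lemma from these two facts. The bias and variance calculation in Step 3 and the frame expansion in Step 5 follow~\cite{SW1}.

\emph{Step 1: nondegeneracy.} Fix a small $a'>0$. Chernoff's bound and a union bound over a net show that, with high probability, every ball of radius between $a'\epsilon$ and $3\epsilon$ contains between $cn\epsilon^d$ and $Cn\epsilon^d$ sample points. We work on this event.

A real polynomial $q$ on $\R^d$ of degree at most two, with coefficient vector of norm one, satisfies $|q|\ge c$ on some ball of radius $3a'$ inside the ball of radius $1/2$. Consequently
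\begin{equation}\label{eq:gram}
\sum_jK_j\,q(O^\top\xi_j)^2\ge c
\end{equation}
for every orthonormal frame $O$ of a plane within $C\epsilon$ of $T_x$.

Let $\Pi$ and $\widehat\Pi$ project onto $T_x$ and $\widehat T_x$. If $|\xi_j|\le1$, then $|\Pi^\perp\xi_j|\le C\epsilon$. By \eqref{eq:gram} and the min-max principle, $\Sigma$ has $d$ eigenvalues at least $c$, and the others are at most $C\epsilon^2$. Inverting $\Sigma$ on $\widehat T_x$ gives
\begin{equation}\label{eq:angle}
\dist(\widehat T_x,T_x)=\|\Pi^\perp\widehat\Pi\|\le C\|\Pi^\perp\Sigma\|\le C\epsilon\qquad(x\in M).
\end{equation}

\emph{Step 2: Lipschitz dependence.} Move $x$ at unit speed along $M$. Only indices with $|\xi_j|\le1$ matter. For these, almost everywhere,
\[
|\dot K_j|\le\frac C{n\epsilon^{d+1}},\qquad|\dot\xi_j|=\frac1\epsilon,\qquad|\widehat\Pi^\perp\xi_j|\le C\epsilon,\qquad|\widehat\Pi^\perp\dot\xi_j|\le C.
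\]
The last two bounds use \eqref{eq:angle}. Thus $\|\widehat\Pi^\perp\dot\Sigma\|\le C$. The derivative of a spectral projection depends only on the off-diagonal block $\widehat\Pi^\perp\dot\Sigma\widehat\Pi$, and the spectral gap is at least $c$. Hence $\widehat\Pi$ is $C$-Lipschitz.

\emph{Step 3: accuracy at sample points.} Condition on $x=x_i$. Then $\Pi^\perp\Sigma$ is a sum of $n-1$ independent matrices. Each has norm at most $C\epsilon/(n\epsilon^d)$ and is nonzero with probability at most $C\epsilon^d$. By Bernstein's inequality, applied entrywise, the sum is within $C\epsilon k^{-1/2}$ of its mean except with probability $O(n^{-2})$.

For $x_j=\exp_x(\epsilon v)$ we have $\xi_j=v+\frac\epsilon2\II(v,v)+O(\epsilon^2)$. Since $f$ and $K$ are Lipschitz, the mean equals
\[
\frac{n-1}n\cdot\frac{\epsilon f(x)}2\int_{T_x}K(|v|)\,\II(v,v)v^\top dv+O(\epsilon^2).
\]
The integrand is odd, so the integral vanishes. A union bound and \eqref{eq:angle} give $\dist(\widehat T_x,T_x)\le C(\epsilon^2+\epsilon k^{-1/2})$ for all $x\in X$.

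\emph{Step 4: the refit.} Near $x$, the set $M-x$ is a graph $v\mapsto Ov+g(v)$ over $\widehat T_x$, where $g$ has uniformly bounded derivatives up to order three. The plane $T_x$ is the range of $O+Dg(0)$. With $u_j=O^\top\xi_j$, the values being fitted are $h_j=\widehat\Pi^\perp\xi_j=g(\epsilon u_j)/\epsilon$. Up to $O(\epsilon^2)$, they are given by a quadratic polynomial in $u_j$ with linear part $Dg(0)$. By \eqref{eq:gram}, $Dq(0)=Dg(0)+O(\epsilon^2)$. So the refitted plane is within $C\epsilon^2$ of $T_x$.

The refitted plane does not depend on the choice of $O$. Along a unit-speed curve, Step 2 allows us to choose $O$ with $\|\dot O\|\le C$. Then $|\dot u_j|\le C/\epsilon$, $|h_j|\le C\epsilon$ and $|\dot h_j|\le C$. The normal equations $\mathsf Gq=\mathsf b$ for the coefficients of $q$ therefore satisfy
\[
\|\mathsf G^{-1}\|\le C,\qquad\|\dot{\mathsf G}\|\le C/\epsilon,\qquad\|\mathsf b\|\le C\epsilon,\qquad\|\dot{\mathsf b}\|\le C.
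\]
It follows that $\dot q=\mathsf G^{-1}(\dot{\mathsf b}-\dot{\mathsf G}q)$ is bounded. So the refitted planes are also $C$-Lipschitz.

\emph{Step 5: the connection.} Let $\widehat T_x$ now denote either estimate. Near the diagonal, $Q_{ST}Q_{TU}-Q_{SU}$ is a smooth function of three planes that vanishes when $S=T$ or $T=U$. Its norm is thus at most $C\dist(S,T)\dist(T,U)$. Apply this to $(T_x,\widehat T_x,\widehat T_y)$ and to $(T_x,T_y,\widehat T_y)$:
\[
Q_{T_x\widehat T_x}Q_{\widehat T_x\widehat T_y}=Q_{T_x\widehat T_y}+O(\vartheta d_{xy})=Q_{T_xT_y}Q_{T_y\widehat T_y}+O(\vartheta d_{xy}).
\]
Hence $\sigma_{xy}=Q_{T_xT_y}+O(\vartheta d_{xy})$.

Finally, let $U(t)\in\R^{p\times d}$ be a parallel orthonormal frame along the geodesic from $x$ to $y$. Then $U^\top\dot U=0$, and so $U^\top\ddot U=-\dot U^\top\dot U$. Therefore
\[
U(0)^\top U(t)=I-\tfrac12t^2\dot U(0)^\top\dot U(0)+O(t^3).
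\]
This is within $O(t^3)$ of a symmetric matrix close to $I$, so its polar factor is $I+O(t^3)$. In other words, $Q_{T_xT_y}=P_{xy}+O(d_{xy}^3)$. Since $d_{xy}^2\le4\epsilon^2\le4\vartheta$ on edges, the lemma follows.
\end{proof}

\end{document}
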